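# A Three-Constraint Barrier for Safe Natural Policy Gradients in Tabular CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many constrained policy optimizers move in the span of the natural gradients of the reward and the costs. That span loses nothing in one linearized update. We ask how many finite steps inside it are needed to reach an $\varepsilon$-optimal policy when every iterate must be feasible. We work with tabular softmax policies, exact action values, the undamped Fisher metric and unrestricted step lengths.

With one constraint and initial slack $\xi>0$, $O((1-\gamma)^{-1}\log^2(2/\varepsilon\xi))$ steps always suffice, whatever the number of states and actions. With three constraints no such bound exists. We construct problems with two decisions per episode, two actions, $\widetilde\Theta(\varepsilon^{-1/5})$ states and constant initial slack, in which every feasible path from the uniform policy needs $\widetilde\Omega(\varepsilon^{-1/5})$ steps. This holds for all step coefficients, even ones chosen with full knowledge of the model. On the same problems, two steps suffice if one iterate may be slightly infeasible. For problems with two decisions per episode the threshold is exact, since two constraints still admit feasible paths of polylogarithmic length.

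## 1 Introduction

Safe reinforcement learning is commonly modeled by a constrained Markov decision process (CMDP) (Altman, 1999). Methods such as CPO (Achiam et al., 2017) aim to respect the cost budgets throughout training, and they build each update from the natural gradients of the reward and the $m$ costs. Anonymous (2027) shows that the span $\mathcal S_m$ of these directions is the smallest subspace preserving every first-order reward–cost trade-off. Their Reward–Constraint Subspace (RCS) method reoptimizes a finite step inside $\mathcal S_m$. Under regularity conditions, they prove that the restriction costs $O(\delta^{3/2})$ in one update of trust-region radius $\delta$.

These results describe one update, whereas training composes many. This leads to a global question: *can a sequence of steps in $\mathcal S_m$ reach the optimum quickly without leaving the feasible set?*

Without constraints the answer is yes. Long natural-gradient steps imitate policy iteration and converge geometrically, at a rate independent of the number of states (Bhandari & Russo, 2021; Johnson et al., 2023). With constraints, the answer depends on how many there are. All results below assume tabular softmax policies, exact action values and the undamped Fisher metric, with no cap on step length.

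Our main contributions are:

- **A polynomial lower bound for three constraints.** On a family of two-stage CMDPs with constant initial slack, every feasible path of subspace steps from the uniform policy needs $\widetilde\Omega(\varepsilon^{-1/5})$ steps, a constant fraction of the number of states. The bound concerns the existence of a path, so no multiplier rule, line search or curvature correction inside $\mathcal S_m$ avoids it. It also survives entropy regularization. Allowing one slightly infeasible iterate reduces the count to two.
- **A polylogarithmic safe method for one constraint.** In every discounted CMDP with one constraint and a strictly feasible start, an explicit method with exact line search reaches accuracy $\varepsilon$ in a number of steps polylogarithmic in $1/\varepsilon$. All iterates are feasible. The bound involves no dimension, coverage coefficient or action gap.
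- **The exact threshold for two-stage problems.** In this class, two constraints also admit feasible paths of polylogarithmic length from any strictly feasible start. The obstruction therefore begins at exactly three.

## 2 Background

Consider a finite CMDP with discount $\gamma\in(0,1)$, at least two actions, reward $f_0$, costs $f_1,\dots,f_m$ and budgets $\bar d_1,\dots,\bar d_m$. Every state is assumed reachable. For a signal $f$, write $V_f^\pi$, $Q_f^\pi$ and $J_f(\pi)$ for its value, action value and expected discounted return.

We scale the signals so that $|Q^\pi_{f_i}|\le1$ for all $\pi$ and $i$, and take $|\bar d_i|\le1$. Costs may be signed, since shifting a cost and its budget accordingly changes neither feasibility nor the updates. Define

$$R(\pi)=J_{f_0}(\pi),\qquad C_i(\pi)=\bar d_i-J_{f_i}(\pi),\qquad C(\pi)=\min_i C_i(\pi),\qquad R^\star=\max_{C(\pi)\ge0}R(\pi). \tag{1}$$

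We call $C(\pi)$ the *slack*. A policy is *feasible* if $C(\pi)\ge0$ and *$\varepsilon$-optimal* if $R(\pi)\ge R^\star-\varepsilon$.

For tabular softmax policies, the natural gradient of $J_f$ equals $Q_f^\pi/(1-\gamma)$ up to a constant at each state (Kakade, 2001; Agarwal et al., 2021). A displacement in $\mathcal S_m$ is therefore a *subspace step*

$$\pi'(a|s)\propto\pi(a|s)\exp\Big(\sum_{i=0}^m w_iQ^\pi_{f_i}(s,a)\Big),\qquad w\in\mathbb R^{m+1}. \tag{2}$$

A *subspace path* is a sequence of such steps with arbitrary coefficients. It is *safe* if all its iterates are feasible.

Our lower bound also allows *regularized steps*, the form taken by entropy-regularized natural policy gradient (Cen et al., 2022):

$$\pi'(a|s)\propto\pi(a|s)^{1-\alpha}\exp\Big(\sum_{i=0}^m w_iQ^\pi_{f_i}(s,a)+\alpha Q^\pi_{\rm ent}(s,a)\Big),\qquad \alpha\le1. \tag{3}$$

Here $Q^\pi_{\rm ent}(s,a)$ is the expected discounted sum of $-D_{\rm KL}(\pi(\cdot|s_t)\,\|\,\text{uniform})$ over the subsequent states $s_1,s_2,\dots$. The choice $\alpha=0$ gives Eq. (2).

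A CMDP is *two-stage* if its states consist of first-stage states, second-stage states and an absorbing state with zero signals. First-stage states lead to the second stage or to absorption. Second-stage states lead to absorption. An episode may start anywhere.

## 3 Main results

Section 3.1 describes what a subspace path remembers about its history. Section 3.2 uses this memory to build the three-constraint obstruction. Section 3.3 gives short safe paths for fewer constraints.

### 3.1 Accumulated finite-step error

Consider a two-stage CMDP with actions $\{0,1\}$, where action $0$ gives zero signals and absorbs. Let $e_s$ be the signal vector of action $1$ at state $s$. At iterate $k$, let $p_{s,k}$ be the probability of that action and $\theta_{s,k}$ its log-odds. Put $\psi(\theta)=\ln\frac{1+e^\theta}{2}$.

**Proposition 1 (One-sided memory).** *Along any path of regularized steps from the uniform policy, there are vectors $\omega_k$ and numbers $\chi_{s,k}$, all zero at $k=0$, such that*

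$$\theta_{s,k}=\langle\omega_k,e_s\rangle+\gamma\sum_{s'\text{ second-stage}}P(s'|s,1)\,\chi_{s',k}. \tag{4}$$

*For every second-stage state $s$,*

$$\chi_{s,k+1}\le\min\big\{\psi(\theta_{s,k+1}),\ p_{s,k}\,\theta_{s,k+1}\big\}. \tag{5}$$

The proof is in Appendix A.1. The optimizer controls $\omega_k$ freely, and this vector determines all second-stage decisions. First-stage decisions also depend on the history through $\chi$. By Eq. (5), a step that sharply turns off a previously likely second-stage action penalizes every first-stage action leading to it.

### 3.2 A lock made of three constraints

**Theorem 1 (Safe paths can be polynomially long).** *Fix $\gamma\in[1/2,1)$. For every sufficiently large $n$, there is a two-stage CMDP with $2n+5$ states, two actions and three constraints, whose uniform policy $\pi_0$ has slack at least $1/9$, such that the following holds with*

$$\varepsilon=\frac1{4n^5\ln^{12}n}.$$

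*(a) Let $\pi_0,\dots,\pi_K$ be any path of steps of the form (2) or (3) with $C(\pi_k)\ge-\varepsilon$ for all $k$. If $\pi_K$ is $\varepsilon$-optimal, then $K\ge n/12$.*

*(b) There is a subspace path $\pi_0,\pi_1,\pi_2$ with $C(\pi_1)\ge-n^{-4}$ whose endpoint is feasible and $\varepsilon$-optimal.*

Part (a) rules out any general bound on safe path length that is polynomial in the horizon, the number of constraints, the number of actions, the inverse slack, $\log(1/\varepsilon)$ and the logarithm of the number of states. Both restrictions on the path are needed. Part (b) drops safety, and a single unrestricted parameter update could move directly to $\pi_2$.

**Construction.** Let $L=\ln^2n$, and set

$$v=(nL)^{-5},\quad q=(nL)^{-2},\quad \mu=nLv,\quad \tau=Lv,\quad \eta=2n\tau,\quad \kappa=n^2L^2v,\quad \beta=\frac{\mu}{2nq}. \tag{6}$$

There are four basic signals $T,Z,X,Y$. Action $0$ always gives zero signals and absorbs. The table specifies action $1$. The remaining initial probability is placed on the absorbing state.

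| State | Initial probability | Signals $(T,Z,X,Y)$ of action 1 |
|---|---|---|
| switch | $1/4$ | $(0,\ 1,\ 0,\ 0)$ |
| gate | $1/4$ | $(v,\ -v,\ 0,\ 0)$ |
| fuse | $0$ | $(0,\ -1/2,\ 0,\ 0)$ |
| dial $j$, for $0\le j\le n$ | $\mu$ | $(-\kappa j^2,\ 0,\ j/n,\ 1)$ |
| key $i$, for $1\le i\le n$ | $q$ | $(-\tau i,\ \eta,\ -\beta,\ 0)$ |

The keys are the only first-stage states. Action $1$ at key $i$ leads to the fuse with probability $1/(4\gamma)$, and to each dial $j\le i-4$ with probability $1/(4\gamma n)$. Otherwise it absorbs.

The reward is $T+Z$. With $\bar d=1/4-3v/16$, the three constraints are

$$J_{Z+X/2}\le\bar d,\qquad J_{Z+Y/2}\le\bar d+\mu/4,\qquad J_{Z-(X+Y)/2}\le\bar d-\mu/4. \tag{7}$$

The reward and the three costs span the same space as $T,Z,X,Y$.

**Mechanism.** Call a state open when action $1$ is likely there. A near-optimal policy must open many keys and close the fuse. Once the fuse is closed, the slack is so small that the constraints nearly fix the returns of $X$ and $Y$. These two near-equalities force the keys to open in order, and they keep a dial open whose index tracks the number of open keys.

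Opening many keys in one step would therefore turn off the current dial sharply. By Proposition 1, this penalizes the very keys that were to be opened. Appendix A shows that each step opens at most four more keys.

### 3.3 Short safe paths for fewer constraints

For $\varepsilon,\xi\in(0,1]$, write $\Lambda=\ln(2/(\varepsilon\xi))$.

**Theorem 2 (Polylogarithmic safe paths).** *Let $\pi_0$ be any softmax policy with $C(\pi_0)\ge\xi$.*

*(a) If $m=1$, a safe subspace path of length $O(\Lambda^2/(1-\gamma))$ leads from $\pi_0$ to an $\varepsilon$-optimal policy. Without knowledge of $R^\star$, such a path of length $O(\Lambda^3/(1-\gamma))$ can be computed from the action values and returns of the iterates, together with exact line searches on the reward.*

*(b) If $m=2$ and the CMDP is two-stage, there is such a path of length $O(\Lambda^2)$.*

*All implied constants are absolute.*

The method fix a target reward $U$ and uses the multiplier $\lambda=(U-R)/C$. Steps that do not decrease $R+\lambda C$ keep it at least $U$. Hence the slack cannot become negative before the reward reaches the target. Appendix B gives the details.

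**Corollary 1 (Exact two-stage threshold).** *Fix $m\ge1$ and $\gamma\in[1/2,1)$. Over all two-stage CMDPs with $m$ constraints and all softmax starts of slack at least $1/9$, the length of the shortest safe subspace path to an $\varepsilon$-optimal policy is bounded by a polynomial in $\log(1/\varepsilon)$ if and only if $m\le2$.*

This combines Theorems 1 and 2. For $m>3$, repeat a constraint.

For context, a routine regret argument shows that polynomial length is always possible. For any $m$ and a uniform start, $O(\ln|\mathcal A|/((1-\gamma)\varepsilon\xi)^2)$ safe steps suffice (Appendix B.5). Theorem 1 is thus tight up to the value of its exponent.

## 4 Conclusion

The reward–constraint subspace preserves every first-order decision, but a safe path through it can be long. With three constraints, feasibility can raise the required number of steps from two to a constant fraction of the number of states. With one constraint, and with two in two-stage problems, polylogarithmically many steps suffice from any strictly feasible start.

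We do not determine the optimal polynomial exponent, or the case of two constraints beyond two stages. The lower bound does not cover damped or empirical Fisher matrices, state-dependent step sizes, or subspaces enlarged by past gradients or curvature directions. The paths in Theorem 2 use steps that may exceed a fixed KL radius, and their rewards need not be monotone.

## A Lower-Bound Derivations

### A.1 One-sided memory

*Proof of Proposition 1.* Use primes for quantities after a step with coefficients $(w,\alpha)$, and set $\omega'=(1-\alpha)\omega+w$. The absorbing state stays uniform.

At a second-stage state, $\theta_s'=(1-\alpha)\theta_s+\langle w,e_s\rangle$, so $\theta_s=\langle\omega,e_s\rangle$ throughout. Its value vector is $p_se_s$, and its negative KL divergence from uniform is $\psi(\theta_s)-p_s\theta_s$. Substituting these into Eq. (3) shows that Eq. (4) is preserved at first-stage states if we define

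$$\begin{aligned}\chi_s'&=(1-\alpha)\chi_s+p_s\langle w,e_s\rangle+\alpha\big(\psi(\theta_s)-p_s\theta_s\big)\\&=(1-\alpha)\chi_s+\alpha\psi(\theta_s)+p_s(\theta_s'-\theta_s).\end{aligned}$$

Initially $\chi_s=\psi(\theta_s)=0$. If $\chi_s\le\psi(\theta_s)$, then $\alpha\le1$ gives

$$\chi_s'\le\psi(\theta_s)+p_s(\theta_s'-\theta_s).$$

The right side is the tangent of the convex function $\psi$ at $\theta_s$, evaluated at $\theta_s'$. It is at most $\psi(\theta_s')$, which continues the induction. The same tangent at $0$ is at most $\psi(0)=0$, so the right side is also at most $p_s\theta_s'$. ∎

### A.2 Returns of the lock

Asymptotic notation in Appendix A refers to $n\to\infty$ and is uniform over policies and paths. Note that $e^{-L}$ is eventually smaller than every fixed power of $1/n$. Eq. (6) gives

$$\varepsilon=\frac v{4L},\qquad nq\eta=\frac{2v}L,\qquad \kappa n^2\mu=\frac v{L^2},\qquad \frac\kappa n=\frac{L\eta}2,\qquad 2\beta\kappa n^2=nv,\qquad \eta^2=o(v). \tag{A.1}$$

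Also $n\mu$, $nq$, $\kappa n^2$, $\beta$ and $\eta$ tend to zero. For large $n$, the table therefore defines a valid CMDP whose reward and cost action values lie in $[-1,1]$.

Let $p_{\sf sw},p_{\sf g},p_{\sf f}$ be the probabilities of action $1$ at the switch, gate and fuse. Write $p_j,\theta_j$ for the probability and log-odds at dial $j$, and $P_i,\phi_i$ for those at key $i$. Put

$$u=\sum_iP_i,\qquad d_j=\mu+\frac q{4n}\sum_{i\ge j+4}P_i,$$

so that $d_j$ is the discounted occupancy of dial $j$. Direct evaluation gives

$$\bar Z:=J_Z-\bar d=-\tfrac14(1-p_{\sf sw})+\tfrac v4\big(\tfrac34-p_{\sf g}\big)+qu\big(\eta-\tfrac18p_{\sf f}\big), \tag{A.2}$$

$$\bar X:=J_X=\frac1n\Big(\sum_jjd_jp_j-\frac{\mu u}2\Big),\qquad \bar Y:=J_Y-\frac\mu2=\sum_jd_jp_j-\frac\mu2, \tag{A.3}$$

$$R=\tfrac14p_{\sf sw}+q\sum_iP_i\big(\eta-\tau i-\tfrac18p_{\sf f}\big)-\kappa\sum_jj^2d_jp_j. \tag{A.4}$$

The three constraint violations are

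$$\bar Z+\bar X/2,\qquad \bar Z+\bar Y/2,\qquad \bar Z-(\bar X+\bar Y)/2. \tag{A.5}$$

At the uniform policy, $\bar Z=-1/8+o(1)$ and $\bar X,\bar Y=o(1)$. Its slack therefore exceeds $1/9$.

Let $\pi^\circ$ have $p_{\sf sw}=p_{\sf g}=1$, $p_{\sf f}=0$, all $P_i=1$, $p_n=1/2$ and $p_j=0$ for $j<n$. Since $d_n=\mu$, it has $\bar X=\bar Y=0$ and $\bar Z=-v/16+2v/L<0$. It is strictly feasible. Using $\eta-\tau i\ge\eta/2$ in Eq. (A.4),

$$R^\star\ge R(\pi^\circ)\ge\frac14+\frac vL-\frac v{2L^2}. \tag{A.6}$$

Every policy has reward at most $\frac14+q\sum_i(\eta-\tau i)$, so

$$R^\star\le R(\pi^\circ)+\frac v{2L^2}. \tag{A.7}$$

### A.3 What feasibility forces

Apply Proposition 1 in the basis $T,Z,X,Y$, and write $\omega=(t,z,x,y)$. The switch, gate and fuse have log-odds $z$, $v(t-z)$ and $-z/2$. For the dials and keys,

$$\theta_j=y+\frac jnx-\kappa tj^2,\qquad \phi_i=\eta z-\tau it-\beta x+\frac14\chi_{\sf f}+\frac1{4n}\sum_{j\le i-4}\chi_j. \tag{A.8}$$

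Call an iterate *armed* if $p_{\sf f}\le8\eta$.

**Lemma 1 (Structure of an armed iterate).** *Consider an armed iterate with $C\ge-\varepsilon$. Let $N$ be the number of keys with $\phi_i\ge0$, and let $c\in\{0,\dots,n\}$ maximize $\theta_j$. For large $n$:*

*(i) $t>z>0$ and $t\ge1/v$;*

*(ii) $\theta_j\le1-\kappa t\,|j-c|\,(|j-c|-1)$ for all $j$;*

*(iii) the keys with $\phi_i\ge0$ are exactly $1,\dots,N$, and $u\le N+1$ and $|c-N|\le1$;*

*(iv) $p_c\ge1/7$.*

*Proof.* (i) Since $p_{\sf f}<1/2$, we have $z>0$. Moreover,

$$1-p_{\sf sw}\le e^{-z}=\Big(\frac{p_{\sf f}}{1-p_{\sf f}}\Big)^2=O(\eta^2)=o(v).$$

The last term of Eq. (A.2) lies in $[0,2v/L]$. Hence

$$\bar Z=\tfrac v4\big(\tfrac34-p_{\sf g}\big)+o(v). \tag{A.9}$$

Averaging the three violations in Eq. (A.5) gives $\bar Z\le\varepsilon=o(v)$. Thus $p_{\sf g}\ge3/4-o(1)$, and so $v(t-z)\ge\ln3-o(1)\ge1$. This proves (i).

(ii) By Eq. (A.9), $\varepsilon-\bar Z\le v/8$. Eq. (A.5) then bounds each of $\bar X$, $\bar Y$ and $-\bar X-\bar Y$ by $v/4$, so $|\bar X|,|\bar Y|\le v$. Define $\nu_j=2d_jp_j/\mu$. From Eq. (A.3), $v/\mu=1/(nL)$ and $u\le n$,

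$$\sum_j\nu_j=1+o(1),\qquad \sum_j(j-u)\nu_j=\frac{2n\bar X-2u\bar Y}{\mu}=o(1). \tag{A.10}$$

Since $d_j\ge\mu$, we have $p_j\le\nu_j/2\le1/2+o(1)$. Hence $\theta_j\le1$ for all $j$. The sequence $\theta_j$ has constant second difference $-2\kappa t$ and its maximum at $c$. Summing differences outward from $c$ proves (ii).

(iii) By (i), $\kappa t\ge n^2L^2$. By (ii) and $d_j\le1$, every $j$ with $|j-c|\ge2$ has $\nu_j\le(2/\mu)e^{1-2n^2L^2}$. These indices contribute $o(1)$ to both sums in Eq. (A.10). Therefore

$$\sum_{|j-c|\le1}\nu_j=1+o(1),\qquad |c-u|\le1+o(1). \tag{A.11}$$

Proposition 1 gives $\chi_j\le\psi(\theta_j)\le\psi(1)<1$. Since $\tau t\ge L$, Eq. (A.8) yields

$$\phi_{i+1}\le\phi_i-(L-1).$$

The keys with nonnegative log-odds are thus $1,\dots,N$. Furthermore, $P_i\ge1-e^{1-L}$ for $i\le N-1$, and $P_i\le e^{1-L}$ for $i\ge N+2$. We also have $P_N\ge1/2$ and $P_{N+1}<1/2$ whenever those keys exist. It follows that $|u-N|\le1/2+o(1)$. By Eq. (A.11), $|c-N|\le3/2+o(1)$. Both numbers are integers, so $|c-N|\le1$.

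(iv) If $j\ge c-1$, every key leading to dial $j$ has index at least $c+3\ge N+2$. Hence $d_j\le\mu+e^{1-L}=\mu(1+o(1))$. By Eq. (A.11), the at most three probabilities $p_j$ with $|j-c|\le1$ sum to $1/2+o(1)$. The largest is $p_c$, so $p_c\ge1/7$. ∎

### A.4 Each step opens at most four keys

Define the *level* of an iterate to be $N$ if it is armed, and $0$ otherwise.

**Lemma 2 (Bounded progress).** *If two consecutive iterates satisfy $C\ge-\varepsilon$, the level increases by at most four.*

*Proof.* Use primes for the later iterate, and write $N,N'$ for the levels. Suppose $N'\ge N+5$. The later iterate is then armed. By Lemma 1, $\phi'_{N'}\ge0$ and $c'\ge N'-1\ge4$. Since $\theta'_{c'}\ge\theta'_0$ and $t'>0$, Eq. (A.8) gives $x'>0$.

Insert the second bound of Eq. (5) into Eq. (A.8), and drop the negative term $-\beta x'$:

$$0\le\phi'_{N'}\le\Big(\eta-\frac{p_{\sf f}}8\Big)z'-\tau N't'+\frac1{4n}\sum_{j\le N'-4}p_j\theta_j'. \tag{A.12}$$

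The probabilities here belong to the earlier iterate. Each summand is at most $1$, because $\theta'_j\le1$.

If the earlier iterate is not armed, the first term is negative. The right side is then at most $-L+1/4<0$, a contradiction.

If the earlier iterate is armed, then $c\le N+1\le N'-4$, so dial $c$ appears in the sum. Also $c'-c\ge3$, so Lemma 1(ii) gives $\theta'_c\le1-6\kappa t'$. Using $p_c\ge1/7$, $0<z'<t'$ and Eq. (A.1), the right side of Eq. (A.12) is at most

$$\eta t'+\frac14-\frac{3\kappa t'}{14n}=\frac14+\eta t'\Big(1-\frac{3L}{28}\Big).$$

This is negative for large $n$, since $\eta t'\ge2nL$. Again we have a contradiction. ∎

### A.5 Proof of Theorem 1

*Part (a).* The uniform policy is not armed. By Lemma 2, the level of $\pi_K$ is at most $4K$.

If $\pi_K$ is not armed, Eq. (A.4) gives $R(\pi_K)\le1/4$. If it is armed, Eq. (A.4) and Lemma 1(iii) give $R(\pi_K)\le1/4+q\eta(4K+1)$. In either case, $\varepsilon$-optimality and Eq. (A.6) require

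$$\frac{2v}{nL}(4K+1)\ge\Big(\frac34-o(1)\Big)\frac vL.$$

Hence $K\ge(3/32-o(1))n\ge n/12$.

*Part (b).* Let $\omega^\circ=(1,\ 3/4,\ 2\kappa n^2,\ -\kappa n^2)$. Its inner product with the signal vector is positive at the switch and gate, negative at the fuse, and equal to $-\kappa(n-j)^2$ at dial $j$. At key $i$ it equals $3\eta/4-\tau i-nv$, which lies in $(0,\eta)$.

Take steps with coefficients $M\omega^\circ$ and then $M^2\omega^\circ$, and let $M\to\infty$. After either step, the second-stage probabilities converge to those of $\pi^\circ$.

After the first step, every key has $\phi_i\le M(\eta-3/64)\to-\infty$, because the fuse was initially uniform. Thus $(\bar Z,\bar X,\bar Y)\to(-v/16,\mu/2,0)$. The violation is at most $\mu\le n^{-4}$ for large $M$.

After the second step, $\phi_i/M^2\to3\eta/4-\tau i-nv>0$, so $\pi_2\to\pi^\circ$. Strict feasibility of $\pi^\circ$ and Eq. (A.7) show that $\pi_2$ is feasible and $\varepsilon$-optimal for large $M$. ∎

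## B Upper-Bound Derivations

### B.1 Balanced steps

Let $D(\pi)=\max_{s,a}\ln(1/\pi(a|s))$. For a signal $f$ and a length $\rho>0$, the update $\pi'\propto\pi\exp(\rho Q_f^\pi)$ maximizes $\langle p,Q_f^\pi(s,\cdot)\rangle-D_{\rm KL}(p\,\|\,\pi(\cdot|s))/\rho$ at every state. Comparing with $p=\pi(\cdot|s)$ and with a point mass, and then applying the policy improvement theorem, gives

$$V_f^{\pi'}(s)\ge\max\Big\{V_f^\pi(s),\ \max_aQ_f^\pi(s,a)-D(\pi)/\rho\Big\}. \tag{B.1}$$

Fix $\lambda>0$. For $b$ in the probability simplex of $\mathbb R^m$, put

$$F_i=R+\lambda C_i,\qquad F^b=\sum_ib_iF_i,\qquad F=\min_iF_i=R+\lambda C.$$

Up to a constant, $F^b$ is the return of $f^b=f_0-\lambda\sum_ib_if_i$. Let $\pi[\rho,b]\propto\pi\exp(\rho Q^\pi_{f^b})$, which is a subspace step. Call it *balanced* if $F^b=F$ at the new policy. A balanced step does not decrease $F$, since

$$F(\pi[\rho,b])=F^b(\pi[\rho,b])\ge F^b(\pi)\ge F(\pi). \tag{B.2}$$

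Call a step *admissible* if it lies in a connected set of balanced pairs $(\rho,b)$ that contains a pair with $\rho=0$.

Admissible steps of every length exist, by the following theorem of Browder (1960). If $\mathcal X\subset\mathbb R^m$ is nonempty, compact and convex, and $\Phi:[0,\bar\rho]\times\mathcal X\to\mathcal X$ is continuous, then $\{(\rho,b):\Phi(\rho,b)=b\}$ has a connected subset meeting both $\rho=0$ and $\rho=\bar\rho$.

Take $\Phi(\rho,b)$ to be the Euclidean projection of $b-(F_i(\pi[\rho,b]))_{i=1}^m$ onto the simplex. Its fixed points are exactly the balanced pairs. For $m=1$ no such argument is needed, as every $\rho\ge0$ is admissible.

### B.2 Reaching a reward target safely

For a target $U\le1$, the procedure $\textsf{Reach}(U)$ repeats the following phase while $R(\pi)<U$:

1. Set $\lambda=(U-R(\pi))/C(\pi)$, so that $F(\pi)=U$.
2. Take a finite sequence of admissible steps for this $\lambda$.
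3. If one of these steps would give $R\ge U$, replace it by a step in its connected set with $R=U$, and stop.

The replacement exists by the intermediate value theorem. To count phases, we use an approximate form of the product argument of Radzik (1992).

**Lemma 3 (Approximate Newton steps).** *Let $\ell_1,\dots,\ell_K$ be affine functions with slopes in $(0,B]$, and let $\lambda_1,\dots,\lambda_{K+1}$ lie in an interval of length $W$. Let $\Delta>0$. Suppose that $\ell_k(\lambda_k)\ge2\Delta$ and $\ell_k(\lambda_{k+1})\le0$ for $k\le K$, and that $\ell_{k+1}(\lambda_k)\le\ell_k(\lambda_k)+\Delta$ for $k<K$. Then $K\le1+4\ln(BW/(2\Delta))$.*

*Proof.* Let $g_k=\ell_k(\lambda_k)$, and let $a_k$ be the slope of $\ell_k$. Then $g_k/a_k\le\lambda_k-\lambda_{k+1}\le W$, and

$$g_{k+1}+a_{k+1}\frac{g_k}{a_k}\le\ell_{k+1}(\lambda_k)\le\frac32g_k.$$

Thus $g_{k+1}/g_k+a_{k+1}/a_k\le3/2$. By the arithmetic–geometric mean inequality, $g_{k+1}a_{k+1}\le\frac9{16}g_ka_k$. Since $g_1a_1\le B^2W$ and $g_Ka_K\ge4\Delta^2/W$, we obtain $(4/3)^{K-1}\le BW/(2\Delta)$. ∎

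**Lemma 4 (Safety and phase count).** *Start $\textsf{Reach}(U)$ at slack at least $\xi$. Every iterate is feasible, and the multipliers are nonincreasing in $(0,2/\xi]$. Suppose also that $U\le R^\star-\varepsilon$ and that every completed phase ends with $F\ge\max_\pi F(\pi)-\varepsilon/3$. Then the procedure stops within $O(\Lambda)$ phases.*

*Proof.* By Eq. (B.2), $R+\lambda C\ge U\ge R$ throughout a phase. Hence $C\ge0$, and $C>0$ as long as $R<U$. The same inequality shows that the next multiplier is at most the current one. The first is at most $2/\xi$.

Let phase $k$ use multiplier $\lambda_k$ and end at $\pi^{(k)}$ without stopping. Define $\ell_k(\lambda)=R(\pi^{(k)})+\lambda C(\pi^{(k)})-U$. Its slope lies in $(0,2]$, and $\ell_k(\lambda_{k+1})=0$.

Since $\max F\ge R^\star$, we have $\ell_k(\lambda_k)\ge2\varepsilon/3$. Near-optimality of $\pi^{(k)}$ at $\lambda_k$ gives $\ell_{k+1}(\lambda_k)\le\ell_k(\lambda_k)+\varepsilon/3$. Apply Lemma 3 with $\Delta=\varepsilon/3$. ∎

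### B.3 One constraint

*Proof of Theorem 2(a).* Within a phase, use the step length $\rho=6D(\pi)/((1-\gamma)\varepsilon)$, and let $f=f_0-\lambda f_1$. By Eq. (B.1), the error $e=\|V_f^\star-V_f^\pi\|_\infty$ satisfies

$$e'\le\gamma e+(1-\gamma)\varepsilon/6.$$

Initially $e\le2(1+\lambda)$. So $\lceil(1-\gamma)^{-1}\ln(12(1+\lambda)/\varepsilon)\rceil$ steps give $e\le\varepsilon/3$. Lemma 4 with $U=R^\star-\varepsilon$ proves the first claim.

If $R^\star$ is unknown, bisect on $U$. Put $r=\lceil\log_2(2/\varepsilon)\rceil$ and $\sigma=\varepsilon\xi/(2r)$. Make $r+1$ consecutive calls to $\textsf{Reach}$, each starting where the previous one ended. In call $j$, lower the budget by $(r+1-j)\sigma$. Each call then starts with slack at least $\sigma$ for its own budget, and all iterates are feasible for the true budget. Cap each call at the phase count of Lemma 4 with $\sigma$ in place of $\xi$. This count is still $O(\Lambda)$.

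Lowering the budget by at most $\varepsilon\xi/2$ reduces the optimum by at most $\varepsilon$. To see this, mix an optimal occupancy measure with that of $\pi_0$, giving the latter weight $\varepsilon/2$. A call therefore reaches its target whenever $U\le R^\star-2\varepsilon$. Conversely, reaching the target implies $U\le R^\star$.

Use the first $r$ calls to bisect $[U_-,U_+]=[-1,1]$, raising $U_-$ on success and lowering $U_+$ on failure. This maintains $U_-\le R^\star\le U_++2\varepsilon$ and ends with $U_+-U_-\le\varepsilon$. The last call, with target $U_--2\varepsilon$, succeeds and has reward at least $R^\star-5\varepsilon$.

Replace $\varepsilon$ by $\varepsilon/5$. The total number of steps is $O(\Lambda^3/(1-\gamma))$. ∎

### B.4 Two constraints and two stages

*Proof of Theorem 2(b).* By Lemma 4 with $U=R^\star-\varepsilon$, it suffices to complete one phase in $O(\Lambda)$ admissible steps. Write $h=\max_\pi F(\pi)$ and $\zeta=\varepsilon/24$. We must reach $F\ge h-8\zeta$.

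Identify the simplex with $[0,1]$ through $F^b=bF_1+(1-b)F_2$. For every policy, $|F_1-F_2|\le B:=8/\xi$.

*Second-stage policies.* Let $\pi^{\rm in}$ be the policy at the start of the phase. Second-stage action values do not depend on the policy. After steps $(\rho_j,b_j)$, the second-stage policy is therefore proportional to $\pi^{\rm in}\exp(\bar\rho f^{\bar b})$, where

$$\bar\rho=\sum_j\rho_j,\qquad \bar b=\frac1{\bar\rho}\sum_j\rho_jb_j.$$

Call a step $(\rho,b)$ from $\pi$ *long* if $\rho\ge\max\{D(\pi),B\bar\rho\}/\zeta$. After a long step, the new average satisfies $|\bar b'-b|\le\zeta/B$. Begin the phase with a long admissible step. From then on, $\bar\rho\ge D(\pi^{\rm in})/\zeta$.

*An auxiliary policy.* For each later policy $\pi$, let $\widehat\pi$ agree with $\pi$ at the second stage. At the first stage, let it play proportionally to $\exp(\zeta^{-1}\ln|\mathcal A|\cdot Q^\pi_{f^{\bar b}})$. This policy depends continuously on the step parameters and is used only in the analysis. It loses at most $\zeta$ at each stage, so

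$$F^{\bar b}(\widehat\pi)\ge\max F^{\bar b}-2\zeta\ge h-2\zeta. \tag{B.3}$$

The policies $\pi$ and $\widehat\pi$ have the same action values. By Eq. (B.1), every long balanced step $\pi'=\pi[\rho,b]$ therefore satisfies

$$F(\pi')=F^b(\pi')\ge F^b(\widehat\pi)-\zeta. \tag{B.4}$$

*The rule.* Define $S(\pi)=F_1(\widehat\pi)-F_2(\widehat\pi)$. At each iterate, take a connected set of balanced steps joining length zero to a long step.

If $S$ vanishes at a policy in this set, move there. At that policy $F^b(\widehat\pi)$ does not depend on $b$. By Eqs. (B.3)–(B.4), one more long admissible step gives $F\ge h-3\zeta$, which completes the phase.

Otherwise take the long step. By connectedness, $S$ keeps its sign.

*Counting steps.* Suppose the second alternative produces $\pi_1,\dots,\pi_{K+1}$, all with $F<h-8\zeta$. After swapping the two constraints if necessary, $S>0$ at all of them. Define

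$$\ell_k(b)=F^b(\widehat\pi_k)-(h-6\zeta),$$

which has slope $S(\pi_k)\in(0,B]$. Eq. (B.3) gives $\ell_k(\bar b_k)\ge4\zeta$ and $\ell_{k+1}(\bar b_k)\le\ell_k(\bar b_k)+2\zeta$. Eq. (B.4) and the bound $|\bar b'-b|\le\zeta/B$ give

$$\ell_k(\bar b_{k+1})\le F(\pi_{k+1})+2\zeta-(h-6\zeta)<0.$$

Lemma 3 with $\Delta=2\zeta$ and $W=1$ yields $K=O(\Lambda)$. ∎

### B.5 A polynomial bound for any number of constraints

Run $\textsf{Reach}(U)$ with $U=R^\star-\varepsilon$. Use one admissible step per phase, of length $\rho_*/(1+\lambda)$, where $\rho_*=(1-\gamma)\varepsilon\xi/9$. Step $k$ is then an exponential-weights update with rate $\rho_*$ for the signal $\tilde f_k=f^{b_k}/(1+\lambda_k)$, whose action values lie in $[-1,1]$.

Such a step changes each action distribution by at most $\rho_*$ in $\ell_1$ norm. By the performance-difference identity, it changes $J_{\tilde f_k}$ by at most $\rho_*/(1-\gamma)$, and it changes each $F_i$ by at most $(1+\lambda_k)\rho_*/(1-\gamma)$. Eq. (B.2) and $F(\pi_k)=U$ give

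$$F^{b_k}(\pi_k)\le F(\pi_{k+1})\le U+(1+\lambda_k)\varepsilon\xi/9.$$

An optimal feasible policy $\pi^\star$ has $F^{b_k}(\pi^\star)\ge U+\varepsilon$. Since $1+\lambda_k\le3/\xi$, it follows that $J_{\tilde f_k}(\pi^\star)-J_{\tilde f_k}(\pi_k)\ge2\varepsilon\xi/9$.

For payoffs in $[-1,1]$, exponential weights has regret at most $D(\pi_0)/\rho_*+K\rho_*/2$ over $K$ rounds. Apply this at every state and use the performance-difference identity. After $K$ full steps,

$$\frac{2\varepsilon\xi}9K\le\frac1{1-\gamma}\Big(\frac{D(\pi_0)}{\rho_*}+\frac{K\rho_*}2\Big).$$

Hence $K\le54D(\pi_0)/((1-\gamma)\varepsilon\xi)^2$. For a uniform start, $D(\pi_0)=\ln|\mathcal A|$. ∎

## C Related Work

**Updates in the natural-gradient span.** With exact tabular quantities and no damping, the updates of CPO (Achiam et al., 2017), PCPO with KL projection (Yang et al., 2020), CRPO (Xu et al., 2021), the natural policy gradient primal–dual method (Ding et al., 2020) and RCS (Anonymous, 2027) all have the form (2). The last of these is the starting point for this paper. It quantifies what one small step loses by staying in $\mathcal S_m$, whereas Theorem 1 quantifies what the restriction can cost over a whole safe run.

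**Rates without feasible iterates.** Primal–dual methods have average-iterate and last-iterate guarantees (Ding et al., 2020; 2023; Lu et al., 2026). Gladin et al. (2023) obtain linear convergence by combining entropy-regularized natural gradients with a cutting-plane method in the dual. These results do not keep every intermediate policy feasible. Theorem 1 shows that, for steps of the form (3), a dimension-free linear rate cannot in general be combined with that requirement.

**Feasible iterates.** Lyapunov methods (Chow et al., 2018), barrier geometries (Milosevic et al., 2025) and log-barrier policy gradients (Ni & Kamgarpour, 2025) are designed to preserve feasibility. The last work treats the harder sampled setting and obtains polynomial rates. We are not aware of an earlier dimension-free polylogarithmic bound for safe subspace paths. The multiplier rule in Theorem 2 is the iteration of Dinkelbach (1967), and its phase count follows Radzik (1992). Using long natural-gradient steps as approximate policy iteration follows Bhandari & Russo (2021) and Johnson et al. (2023).

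**Lower bounds.** Li et al. (2023) prove slow convergence for ordinary softmax policy gradient in unconstrained problems, a difficulty that natural gradients remove. Johnson et al. (2023) show that the geometric rate $\gamma^k$ is optimal for unconstrained policy mirror descent. Our obstruction comes from feasibility and already occurs with two decisions per episode. It is closer in form to the result of Allamigeon et al. (2018), who bound the number of segments of every polygonal path near an interior-point central path. The first inequality in Proposition 1 is a form of the known nonnegativity of regret for exponential weights (Gofer & Mansour, 2016).
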